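# From a Population Back to a Few Individuals: The First Hitting Time of Mutation-Only Evolutionary Algorithms on Problems With Few Types

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many individuals does an evolutionary algorithm (EA) need if mutation is fixed and selection can be redesigned? We study EAs without recombination whose selection may use the whole fitness history but cannot inspect genotypes. Suppose that the mutation chain can be lumped into $m$ classes of constant fitness, called types. We prove that the first $T$ evaluations of any such EA, whatever its population size, can be simulated to within error $\delta$ by $\lceil\log_2T\rceil+2$ individuals in $(mT/\delta)^{O(\log T)}$ expected evaluations. The simulation does not know the fitness function. We then determine the worst-case cost of a limited population. Consider all problems with one arbitrary mutation operator and at most $T^4$ types that some EA solves in mean time $T$. For fixed $\varepsilon>0$ and $1\le N\le T^{1-\varepsilon}$, the logarithm of the best mean first hitting time with $N$ individuals is, in the worst case, of order $\log^2T+T\log T/(2^N+\log T)$. On these problems, therefore, a population can save exponential time only up to logarithmic size, but it can save a quasi-polynomial factor up to size $T^{1-\varepsilon}$.**

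***Index Terms*—Black-box complexity, evolutionary algorithms, first hitting time, population size, selection.**

## I. Introduction

He and Yao [1] asked what a population contributes to the time complexity of an evolutionary algorithm (EA). To isolate this contribution, they omitted recombination and gave their $(1+1)$ and $(N+N)$ EAs the same mutation operator. They found problems on which the population turns exponential time into polynomial time.

The two algorithms in such a comparison also differ in selection. In the four explicit functions (8)–(11) of [1], the fitness determines the number of ones, and the optimum is the all-zero string. A single individual under one-bit mutation solves each in $O(n\log n)$ expected steps if it accepts exactly those fitness values that indicate fewer ones. To measure the value of a population itself, one must compare it with the *best* selection scheme for a smaller population.

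Later work gave further separations for particular EAs [2]–[4] and general conditions for speedup under elitist selection [5], [6]. Separations between very small memories are known in black-box complexity [7]. The closest general framework is that of Markov chains with rewinding [9]. In it, Azarmehr, Behnezhad, and Ghafari [10] proved that one parent and one offspring are optimal when the chain is known and its state is fully observed. Selection, however, sees only fitness, and equally fit individuals can have very different prospects. For that case we know of no earlier theorem showing that a small population can replace an arbitrary large one.

We measure a problem by its number $m$ of *types*, the states of its lumped mutation chain. A function of unitation has at most $n+1$ types under bit-flip mutation. For EAs without recombination whose selection depends on the fitness history, we answer three questions. Logarithms are to base 2.

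1) *How many individuals preserve the first hitting probability?* Whatever an EA achieves in $T$ evaluations, $\lceil\log T\rceil+2$ individuals achieve up to error $\delta$ in $(mT/\delta)^{O(\log T)}$ expected evaluations (Theorem 1).

2) *What can still fewer individuals do?* If some EA has mean first hitting time $T$, then $N$ individuals, with selection designed for the instance, need mean time at most $(mT)^{O(T/2^N+\log T)}$ (Theorem 2).

3) *Are these losses necessary?* For one arbitrary mutation operator and $m\le T^4$, we determine the worst-case time up to a constant factor in the exponent, for every $N\le T^{1-\varepsilon}$ (Theorem 3).

The idea behind the upper bounds is that a discarded individual can be regrown from the family tree and its recorded fitness values. Reproducing all those values directly may be exponentially unlikely. We show that, however adaptively the tree was grown, it can with high probability be reproduced by recursive halving at a polynomial cost per level.

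The recursion follows Savitch [12] and Brent [13]. Nesting samplers by means of unbiased weights is taken from Naesseth, Lindsten, and Schön [11]. One lower bound combines secret sharing by exclusive-or with the pebbling argument for binary trees [14]. A quasi-polynomial trade-off of similar shape is known for graph connectivity in a different model [15].

Section II sets up the model and proves the preliminary lemmas. Section III contains the main results, and Section IV discusses what remains open.

## II. Evolutionary Algorithms, Family Trees, and First Hitting Time

### A. Evolutionary Algorithms and Types

An *instance* consists of a finite set $S$, a fitness function $c:S\to\mathbb R$, an initial distribution $\mu_0$, and finitely many mutation operators $K_a$, which are stochastic matrices on $S$. Let $H$ be the set of maximizers of $c$.

*Definition 1:* An *EA with population size $N$* starts with an empty population. In step $t$ it either samples $x_t$ from $\mu_0$, or chooses a member of the population and an operator and produces $x_t$ by mutation. It learns $c(x_t)$, adds $x_t$ to the population, and deletes individuals so that at most $N$ remain. Its choices may be random and may depend on all earlier choices and fitness values. It has no other access to the individuals. Its *first hitting time* is $\tau=\min\{t:x_t\in H\}$.

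Time is thus counted in evaluations, and selection has the same information as in the unbiased black-box model [8]. An $(N+N)$ EA with fitness-based selection has population size at most $2N$. When no size is given, the population is unrestricted. We take the rules of an EA to be defined for every sequence of fitness values.

*Definition 2:* An instance has *at most $m$ types* if $S$ can be partitioned into at most $m$ classes such that $c$ is constant on each class and, for every operator $a$ and class $C$, the probability $K_a(y,C)$ depends only on the class of $y$.

The classes form an auxiliary Markov chain like those in [1]. An EA observes the same process on this chain as on the original one. In proving upper bounds we therefore assume that $|S|\le m$.

### B. Records and Pieces

The *family tree* after $t$ steps has vertices $0,\dots,t$. Vertex $w\ge1$ carries $x_w$ and has parent $p(w)$. The children of the artificial root $0$ are the individuals sampled from $\mu_0$. We give the root an arbitrary point $x_0$ and treat initialization as the operator $K_0(y,z)=\mu_0(z)$. The point $x_0$ never needs to be stored.

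The *record* $\rho_t$ is this tree together with the operator $a(w)$ and fitness $c_w$ of each $w\ge1$. Put

$$M_w(y,z)=K_{a(w)}(y,z)\,\mathbf 1[c(z)=c_w].$$

Since selection sees only the record,

$$\mathbb P(\rho_t,x_1,\dots,x_t)=\pi(\rho_t)\prod_{w=1}^tM_w(x_{p(w)},x_w), \tag{1}$$

where $\pi(\rho_t)$ is the product of the probabilities of the EA's choices. The same factorization holds when the EA's own random bits are fixed.

*Definition 3:* For a vertex $u$ and an integer interval $I$, let $D(u,I)$ consist of the children of $u$ with numbers in $I$ and all their descendants.

1) If nonempty, $D(u,I)$ is a *closed piece*. Its *top* and its *exit* are both $u$.
2) For $v\in D(u,I)$, removing the proper descendants of $v$ gives an *open piece* with top $u$ and exit $v$.

The top is not an element of the piece. The matrix of a piece $P$ with top $u$ and exit $v$ is

$$Q_P(y,z)=\sum\prod_{w\in P}M_w(y_{p(w)},y_w),$$

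summed over all assignments of points to $P\cup\{u\}$ with $y_u=y$ and $y_v=z$. This is the probability that repeating the mutations of $P$ from $y$ reproduces all its fitness values and leaves $z$ at the exit. For a closed piece the matrix is diagonal. We write $\|Q\|$ for the largest row sum of $Q$.

### C. Preliminary Lemmas

Fix integers $m,T\ge2$ and a number $\delta\in(0,1)$, and set

$$\gamma=\lceil 6m^2T^5/\delta\rceil,\qquad R=486\,\gamma^{10}.$$

Call a run $(\rho_t,x_1,\dots,x_t)$ of positive probability *regular* if

$$Q_P(x_u,x_v)\ge\|Q_P\|/\gamma\quad\text{and}\quad\|M_w\|\ge1/\gamma \tag{2}$$

for every piece $P$, with top $u$ and exit $v$, and every vertex $w\ge1$. A record is regular if it belongs to some regular run.

The first lemma is the reason that no assumption on selection is needed. It says that the individuals actually present explain each piece almost as well as any others could.

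*Lemma 1:* For any EA on an instance with $|S|\le m$, with probability at least $1-\delta/2$ the run is regular at all times $t\le T$.

*Proof:* A piece is specified by a tuple $(t,u,I,v)$, with $v=u$ if it is closed. There are at most $2T^5$ tuples. Fix one.

When the tuple describes a piece $P$ of $\rho_t$, let $\omega$ list $\rho_t$, the point $x_v$, and all $x_w$ with $w\notin P$. The parent of a vertex outside $P$ is either outside $P$ or equal to $v$. Summing (1) over the unlisted points therefore gives

$$\mathbb P(\omega)=G(\omega)\,Q_P(x_u,x_v),\qquad G(\omega)=\pi(\rho_t)\prod_{w\notin P,\ w\ge1}M_w(x_{p(w)},x_w).$$

Now consider a second experiment. Draw $y^*$ and $z^*$ independently and uniformly from $S$, and run the same EA with two changes. Children of $u$ with numbers in $I$ are produced from $y^*$ instead of $x_u$. If $v\ne u$, children of $v$ are produced from $z^*$, and $z^*$ is listed in place of $x_v$.

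In this experiment the list $\omega$ has probability $G(\omega)|S|^{-j}\sum_{y,z}Q_P(y,z)$, where $j=2$ for an open piece and $j=1$ for a closed one. Distinct lists are disjoint events, so

$$\sum_\omega G(\omega)\|Q_P\|\le m^2.$$

In the real run, the lists with $Q_P(x_u,x_v)<\|Q_P\|/\gamma$ thus have total probability at most $m^2/\gamma$.

If $\|M_w\|<1/\gamma$, then step $w$ produced a fitness value whose probability, given the parent and the operator, was below $1/\gamma$. There are at most $m$ fitness values, so this has probability at most $m/\gamma$. Altogether, (2) fails with probability at most $(2m^2T^5+mT)/\gamma\le\delta/2$. □

*Lemma 2:* Let $k\ge1$, and let $P$ be a piece with $2^{k-1}<|P|\le2^k$. Then $P$ is a disjoint union of pieces $P_1,\dots,P_r$ with $r\le5$. The top of $P_1$ is that of $P$, and the top of each later part is the exit of the preceding part. Moreover, the following hold.

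1) If $P$ is closed, all parts have size at most $2^{k-1}$, only $P_1$ can be open, and $Q_P(y,y)$ is the sum of row $y$ of $Q_{P_1}\cdots Q_{P_r}$.
2) If $P$ is open, all open parts have size at most $2^{k-1}$, and $Q_P=Q_{P_1}\cdots Q_{P_r}$.

*Proof—Part (1):* Let $u$ be the top, and let $\Delta(w)$ count the proper descendants of $w$ in $P$. Descend from $u$ to a vertex $w$ with $\Delta(w)\ge2^{k-1}$ whose children in $P$ all have $\Delta<2^{k-1}$. If $w\ne u$, the first part is the open piece from $u$ to $w$, of size $|P|-\Delta(w)\le2^{k-1}$.

Each child of $w$ in $P$ forms, with its descendants, a set of at most $2^{k-1}$ vertices. Pack these sets greedily, in order of birth of the children, into closed pieces of size at most $2^{k-1}$. Two consecutive ones together exceed $2^{k-1}$, so there are at most three.

*Part (2):* Let $u_0,\dots,u_d$ be the path from the top to the exit. Let $s_i$ count the vertices of $P$ that are not proper descendants of $u_i$, so that $s_0=0$ and $s_d=|P|$. Take the largest $i$ with $s_i\le2^{k-1}$. Omitting empty sets, the parts are:

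- the open piece from $u_0$ to $u_i$, of size $s_i$;
- the two closed pieces at $u_i$ given by its children in $P$ born before and after $u_{i+1}$;
- the open piece $\{u_{i+1}\}$;
- the open piece from $u_{i+1}$ to $u_d$, of size $|P|-s_{i+1}<2^{k-1}$.

In both cases the matrix identity follows by summing over the points at the intermediate exits. □

We next need to reduce the variance of a weighted sample without storing an extra candidate and without knowing the scale of the weights. A *trial* is a repeatable experiment that returns an individual $Z$ and a weight $W\ge0$. No individual is needed when $W=0$. We *amplify* a trial as follows, using independent repetitions.

1) Run $R$ trials and discard their individuals. Let $\theta$ be the sum of their weights. From now on, *accept* a trial with probability $W/(W+\theta)$, where $0/0=0$.
2) Run $R$ more trials and discard their individuals. Let $J$ be the number accepted. If $J=0$, return weight $W^*=0$.
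3) Otherwise run trials until one, say $(Z,W)$, is accepted. Return $Z^*=Z$ and $W^*=(W+\theta)J/R$.

*Lemma 3:* Let $\bar w=\mathbb E W$ and $V=\mathbb E W^2<\infty$. Amplification needs no more storage than one trial and uses at most $3R$ trials in expectation. For every $z$,

$$\mathbb E[W^*\mathbf 1(Z^*=z)]=\mathbb E[W\mathbf 1(Z=z)],\qquad \mathbb E[(W^*)^2]\le2\bar w^2+2V/R.$$

*Proof:* The claim on storage and the case $\bar w=0$ are immediate. Otherwise condition on $\theta$, and let $\beta>0$ be the acceptance probability of a trial. Stage 3 is entered with probability at most $R\beta$ and then takes $1/\beta$ trials in expectation. This gives the bound $3R$.

Given $\theta$, the accepted trial is independent of $J$, and $\mathbb E[J/R\mid\theta]=\beta$. Hence

$$\mathbb E[W^*\mathbf 1(Z^*=z)\mid\theta]=\beta\cdot\frac1\beta\,\mathbb E\Big[\frac{W}{W+\theta}(W+\theta)\mathbf 1(Z=z)\,\Big|\,\theta\Big],$$

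which is the first identity. Since $\mathbb E[(J/R)^2\mid\theta]\le\beta^2+\beta/R$, the same calculation gives

$$\mathbb E[(W^*)^2\mid\theta]\le(\beta+1/R)(V+\theta\bar w).$$

We have $\theta\beta\le\bar w$ and $\mathbb E\theta=R\bar w$. Also, $\mathbb E\beta$ is the expected share of one among $R+1$ independent, identically distributed weights, so $\mathbb E\beta\le1/(R+1)$. Taking expectations finishes the proof. □

*Lemma 4:* For each piece $P$ there is a procedure $\mathrm{REPLAY}(P)$, depending only on the record and $R$, that takes an individual $y$, retains it, and returns a pair $(Z,W)$. If $|P|\le2^k$, then the following hold for every $y$.

1) Besides $y$, it stores at most $k$ individuals if $P$ is closed and $k+1$ if $P$ is open, including its output. It uses at most $(15R)^{2k+2}$ evaluations in expectation.
2) $\mathbb E[W\mathbf 1(Z=z)]=Q_P(y,z)$ for all $z$.
3) If the record is regular, then $\mathbb E W^2\le3\|Q_P\|^2$.

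*Proof:* The procedure amplifies the following trial.

If $P=\{w\}$, mutate $y$ with operator $a(w)$. The weight is $1$ if the offspring has fitness $c_w$ and $0$ otherwise.

If $|P|>1$, replay the parts from Lemma 2 in order, each starting from the output of the preceding one. Multiply their weights, stopping if one is zero. Delete each intermediate individual when it has been replaced.

For an open piece the trial returns the last individual obtained. For a closed piece it returns $y$.

We use induction on $k$, treating closed pieces before open ones. For $k\ge1$ we may assume that $|P|>2^{k-1}$.

*Part (1):* For $k=0$, only the output of an open piece is ever stored. Let $k\ge1$. If $P$ is closed, an open first part needs at most $k$ places, and each closed part needs at most $k-1$ places besides its input. So $k$ places suffice. If $P$ is open, every part needs at most $k$ places besides its input, so $k+1$ suffice.

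Amplification uses at most $3R$ trials in expectation, and a trial has at most five parts. By Wald's identity, the expected costs are at most $(15R)^{2k+1}$ for closed pieces and $(15R)^{2k+2}$ for open pieces.

*Part (2):* The trial has this property by Lemma 2 and successive conditioning. Amplification preserves it.

*Part (3):* Let $V$ be the second moment of the trial weight. If $P=\{w\}$, then $\|Q_P\|=\|M_w\|\ge1/\gamma$, so $V\le\|Q_P\|\le\gamma\|Q_P\|^2$.

Otherwise take a regular run with this record, and let $u_i$ and $v_i$ be the top and exit of $P_i$. Since $v_i=u_{i+1}$, (2) gives

$$\|Q_P\|\ge\prod_{i=1}^rQ_{P_i}(x_{u_i},x_{v_i})\ge\gamma^{-5}\prod_{i=1}^r\|Q_{P_i}\|.$$

Successive conditioning then yields

$$V\le\prod_{i=1}^r3\|Q_{P_i}\|^2\le243\,\gamma^{10}\|Q_P\|^2.$$

In both cases $2V/R\le\|Q_P\|^2$. The mean trial weight is at most $\|Q_P\|$, and Lemma 3 gives the claim. □

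## III. From a Population Back to a Few Individuals

### A. Problems Considered

Theorems 1 and 2 apply to every instance and are informative when $m$ is moderate. For example, let $S=\{0,1\}^n$, and let each operator flip a uniformly random set of positions of fixed or random size. This includes both mutation operators of [1]. If $c$ depends only on the Hamming distances to a target string within $j$ disjoint blocks, then $m\le(n+1)^j$. In Theorem 1, the blocks, the target, and the function of the distances may all be unknown.

The case $j=1$ contains the examples of [1] and the usual trap, jump, cliff, and plateau functions. LeadingOnes, in contrast, has exponentially many types.

### B. Population Size and the First Hitting Probability

*Theorem 1:* Let $\mathcal A$ be any EA in the sense of Definition 1, let $m,T\ge2$ be integers, and let $\delta\in(0,1)$. From these data alone one can construct an EA $\mathcal B$ with the same mutation operators and population size $\lceil\log T\rceil+2$ that behaves as follows on every instance with at most $m$ types.

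1) It stops after $(mT/\delta)^{O(\log T)}$ evaluations in expectation.
2) Its output is within total variation distance $\delta$ of the record $\rho_T$ of $\mathcal A$.
3) It evaluates an optimum with probability at least $\mathbb P(\tau_{\mathcal A}\le T)-\delta$.

*Proof:* Let $k=\lceil\log T\rceil$. The algorithm $\mathcal B$ runs the selection rules of $\mathcal A$ and maintains their record. It keeps no individuals between simulated steps. A request for an initial individual is answered directly.

Suppose that $\mathcal A$ asks to mutate vertex $v\ge1$. Let $P_2$ be the closed piece of all proper descendants of $v$, and let $P_1$ be the open piece from $0$ to $v$ containing all other nonroot vertices. If $P_2$ is empty, skip it and let its matrix be the identity.

A trial replays $P_1$ and then $P_2$, and multiplies the weights. Run $R$ trials $(Z_i,W_i)$ and keep one output $Z$ with probability proportional to its weight. This needs one extra place: when $W_i>0$, replace the kept individual by $Z_i$ with probability $W_i/(W_1+\dots+W_i)$. If all weights vanish, stop and report failure. Otherwise mutate $Z$ as requested and append the fitness of its offspring to the record.

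*Part (1):* Replaying $P_1$ needs $k+1$ places, since the root needs none. Replaying $P_2$ needs $k$ places and one for its input. With the kept individual, $k+2$ places suffice. The expected total cost is at most

$$T\big(1+2R(15R)^{2k+2}\big)=(mT/\delta)^{O(\log T)}.$$

*Part (2):* Put $Q=Q_{P_1}Q_{P_2}$ and $\bar w=\sum_zQ(x_0,z)$. By (1), the conditional distribution of $x_v$ in a real run, given the record and the random bits of $\mathcal A$, is $\nu=Q(x_0,\cdot)/\bar w$. If the record is regular, then

$$\bar w\ge\gamma^{-2}\|Q_{P_1}\|\,\|Q_{P_2}\|>0,\qquad \mathbb E W_i^2\le9\|Q_{P_1}\|^2\|Q_{P_2}\|^2\le9\gamma^4\bar w^2.$$

For $C\subseteq S$, let $U_C=\sum_iW_i\mathbf 1(Z_i\in C)$. Then $\mathbb P(Z\in C)=\mathbb E[U_C/U_S]$, while Lemma 4 gives $\nu(C)=\mathbb E[U_C]/(R\bar w)$. Consequently,

$$|\mathbb P(Z\in C)-\nu(C)|\le\mathbb E\Big|1-\frac{U_S}{R\bar w}\Big|\le\frac{3\gamma^2}{\sqrt R}\le\frac{\delta}{2T}.$$

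Give the real and the simulated $\mathcal A$ the same random bits. As long as their records agree and are regular, their next steps can be coupled to disagree with probability at most $\delta/(2T)$. By Lemma 1, the real record ever becomes irregular with probability at most $\delta/2$. The total probability of disagreement is at most $\delta$.

*Part (3):* Every fitness value in the simulated record belongs to an individual that $\mathcal B$ evaluated. Apply Part (2) to the event that the optimal value appears. □

*Corollary 1:* Suppose that one EA has mean first hitting time at most $T$ on every member of a class of instances with at most $m$ types. Then one EA with population size $\lceil\log T\rceil+3$ has mean first hitting time $(mT)^{O(\log T)}$ on every member. If $m$ and $T$ are polynomial in $n$, then $O(\log n)$ individuals achieve time $n^{O(\log n)}$.

*Proof:* Apply Theorem 1 with $2T$ in place of $T$ and $\delta=1/4$. By Markov's inequality, a run succeeds with probability at least $1/4$. Repeat it independently and use Wald's identity. □

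### C. Population Size and the Mean First Hitting Time

With fewer individuals we can still replay small pieces along one successful lineage.

*Theorem 2:* Suppose that an instance has at most $m$ types and that some EA has mean first hitting time at most $T$ on it, where $m,T\ge2$ are integers.

1) For every $N\ge1$, some EA with population size $N$, which may depend on the instance, has mean first hitting time at most $(mT)^{O(T/2^N+\log T)}$.
2) If there is only one mutation operator, some EA with population size $1$ has mean first hitting time at most $2^{O(T)}$.

*Proof—Part (1):* The given EA succeeds within $2T$ steps with probability at least $1/2$. Apply Lemma 1 with $2T$ in place of $T$ and $\delta=1/2$. There is then a regular run of length $t\le2T$ with $x_t\in H$. Fix it, and let

$$k=\min\{\max\{N-2,0\},\lceil\log 2T\rceil\}.$$

Let $0=u_0,\dots,u_d=t$ be the lineage of vertex $t$, and let $s_i$ count the nonroot vertices that are not proper descendants of $u_i$. Cover the lineage by open pieces as follows. From $u_i$, go to the farthest $u_j$ with $j>i$ and $s_j-s_i\le2^k$, using the open piece of size $s_j-s_i$ between them. If there is no such $j$, use the piece $\{u_{i+1}\}$. Any two consecutive moves increase $s_i$ by more than $2^k$. Hence there are at most $4T/2^k+1$ pieces.

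An *attempt* replays these pieces in order, passing each output to the next piece and deleting the old input. It is abandoned if a weight is zero. It needs $k+2$ places, which is at most $N$ if $N\ge2$. If $N=1$, each piece is a single vertex. Its replay stores only its input until it returns, so one place suffices.

For a piece with top $u$ and exit $v$, started from $x_u$, the Cauchy–Schwarz inequality, Lemma 4, and (2) give

$$\mathbb P(W>0,\ Z=x_v)\ge\frac{Q_P(x_u,x_v)^2}{3\|Q_P\|^2}\ge\frac1{3\gamma^2}.$$

An attempt therefore succeeds with probability at least $(3\gamma^2)^{-(4T/2^k+1)}$. Its expected cost is at most $2T(15R)^{2k+2}$. Independent repetition proves the bound.

*Part (2):* Let $K$ be the operator, and fix $d$ of the first $2T$ steps. Parents are chosen before offspring are drawn. Hence the probability that these steps form a lineage from an initial individual to an optimum is at most $(\mu_0K^{d-1})(H)$. A union bound over all sets of steps shows that this quantity is at least $2^{-2T-1}$ for some $d\le2T$. Repeat walks of length $2T$ that accept every offspring. □

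### D. The Worst-Case Value of a Population

Consider all instances with one mutation operator and at most $T^4$ types on which some EA has mean first hitting time at most $T$. Define

$$\Phi(T,N)=\sup_{\text{instances}}\ \inf_{\text{EAs of population size }N}\mathbb E\tau .$$

*Theorem 3:* Fix $\varepsilon\in(0,1)$. For all sufficiently large integers $T$ and all $1\le N\le T^{1-\varepsilon}$,

$$\log\Phi(T,N)=\Theta\Big(\log^2T+\frac{T\log T}{2^N+\log T}\Big), \tag{3}$$

with constants depending only on $\varepsilon$.

The lower bound needs two examples, which share one construction. We specify fitness by saying what a point *displays*. Distinct displays receive distinct fitness values, with the largest reserved for the optimum.

A *reader* is a set of points closed under mutation, with an entry point for each key $s\in\{0,1\}^g$. To a reader we attach a *lock* with $L$ keys. Its points are $(i,b,s,\varphi)$, where $0\le i\le gL$ counts typed bits, $b$ is the last typed bit, $s$ is the current key, and $\varphi\in\{0,1\}$ is a flag. Points with $i=gL$ and $\varphi=1$ are optimal. The others display $(i,b)$. Initialization gives $(0,0,s,1)$ with $s$ uniform.

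For $i<gL$, mutation does one of the following, each with probability $1/2$.

- It produces the entry point of the reader for $s$.
- It types a uniform bit, clears the flag if this differs from bit $(i\bmod g)+1$ of $s$, and increases $i$. If the new $i$ is divisible by $g$, it draws a fresh uniform key.

Points with $i=gL$ are fixed by mutation.

If the key can be determined from an entry point in $C$ expected steps, an EA can read each key and then type it. Its mean first hitting time is at most

$$1+L(2+C+4g). \tag{4}$$

For lower bounds we use two modified instances. In $\mathcal I_1$, optimal points display $(i,b)$ like the others. In $\mathcal I_0$, in addition, the reader is always entered with the zero key. Let $F_t$ be the event that a lock point with $i=gL$ and $\varphi=1$ appears within $t$ steps. Then

$$\mathbb P(\tau\le t)=\mathbb P_{\mathcal I_1}(F_t),\qquad \mathbb P_{\mathcal I_0}(F_t)\le t\,2^{-gL}. \tag{5}$$

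The inequality holds because in $\mathcal I_0$ the record, which includes the typed bits, is independent of the keys.

We also use two elementary facts.

- **(a)** If $w$ is in the population at the start of step $t_1$ and $t_0\le t_1$, then the youngest member of its lineage born before step $t_0$, if there is one, is in the population at the start of step $t_0$. The lineage includes $w$.
- **(b)** If $\mathbb P(\tau\le t)\le t/M$ for all $t$, then $\mathbb E\tau\ge M/2$.

*1) Below Logarithmic Size, Each Individual Matters:* The first reader repeatedly splits the key into two random shares.

*Proposition 1:* Let $T$ be sufficiently large, let $g=\lfloor\log T\rfloor$, and suppose that

$$L=\big\lfloor(T-1)/(2^{N+3}+4g)\big\rfloor\ge1.$$

Then $\Phi(T,N)\ge2^{gL-1}$.

*Proof:* The reader has *singles* $(\ell,e,s)$, with level $0\le\ell\le N+1$, side $e\in\{\text{left},\text{right}\}$, and value $s\in\{0,1\}^g$. A single of level $\ell\ge1$ mutates to the *pair* $(\ell,a,a\oplus s)$, with $a$ uniform. A pair $(\ell,a,a')$ mutates to $(\ell-1,\text{left},a)$ or $(\ell-1,\text{right},a')$ with equal probability.

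Points display their kind and level, and singles display their side. Singles of level $0$ also display their value and are fixed by mutation. The entry point for $s$ is $(N+1,\text{left},s)$. With the lock there are $O(T^2\log T)\le T^4$ points.

To read a single, produce a pair, obtain a child of each side, and read both children. The expected costs satisfy $C_0=0$ and $C_\ell=4+2C_{\ell-1}$. Thus $C_{N+1}=2^{N+3}-4$, and (4) is at most $T$.

Now consider an EA with population size $N$. Call a single in its family tree *complete* if it has level $0$, or if it has a pair child with a complete left child and a complete right child. Choosing such children recursively gives a witness tree.

We claim that, for a complete single of level $\ell\ge1$, some population contains $\ell$ vertices of its witness tree. For $\ell=1$, the pair must be stored. For $\ell>1$, the claim holds for the two witness subtrees at the start of steps $t_0\le t_1$, respectively. By (a), the population at $t_0$ also contains the pair or a vertex of the second subtree. This proves the claim, so no entry point is complete.

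For a single $u$, let $\Lambda_u(s)$ be the probability that the mutations in its subtree reproduce the recorded displays, including that of $u$, when $u$ has value $s$. We show by induction on the level that $\Lambda_u$ is constant if $u$ is incomplete. Each pair child contributes a factor

$$2^{-g}\sum_aG_{\rm left}(a)\,G_{\rm right}(a\oplus s),$$

where $G_{\rm left}$ and $G_{\rm right}$ are the products of $\Lambda/2$ over its left and right children. On at least one side, no child is complete. The function for that side is constant, so the sum does not depend on $s$.

By (1), the record and the lock individuals therefore have the same joint distribution in $\mathcal I_1$ and $\mathcal I_0$. Apply (5) and (b). □

*2) A Quasi-Polynomial Loss Persists:* In the second reader, the useful ancestor is identified only after most ancestors must have been discarded.

*Proposition 2:* Fix $\varepsilon\in(0,1)$. For sufficiently large $T$ and all $N\le T^{1-\varepsilon}$, we have $\Phi(T,N)\ge T^{\Omega(\varepsilon^2\log T)}$.

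*Proof:* Set

$$g=1,\qquad L=\lceil\log^2T\rceil,\qquad d=\lceil T^{1-\varepsilon/2}\rceil,\qquad r=\lfloor(\varepsilon/4)\log_3T\rfloor.$$

A reader point $(\ell,i,j,s)$ has level $1\le\ell\le r$, position $0\le i\le d+1$, pointer $0\le j\le d$, and value $0\le s\le d$. It displays $(\ell,i)$ and is *marked* if $j=i\ge1$. The *entry* of level $\ell$ with value $s$ is $(\ell,0,0,s)$. An entry of level $0$ displays its value and is fixed by mutation. The lock enters at level $r$ with the key as value.

At a position $i\le d$, mutation does one of the following, each with probability $1/2$.

- It advances to position $i+1$. If $i+1\le d$, it marks the offspring with probability $1/d$ by setting $j=i+1$. Otherwise $j$ is inherited.
- It produces an entry of level $\ell-1$, with value $s$ if the parent is marked and $0$ otherwise.

At position $d+1$, mutation produces the entry of level $\ell-1$ with value $j$. For large $T$ there are at most $T^4$ points.

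A large population reads an entry as follows. It advances to position $d+1$, keeping the whole path, and reads $j$ recursively. It repeats this until $j\ne0$, which has probability above $1/2$ in each round. It then produces an entry from the marked vertex at position $j$ and reads $s$ recursively. Hence

$$C_\ell\le2(2d+3+C_{\ell-1})+2+C_{\ell-1},\qquad C_r\le(2d+4)3^r.$$

So (4) is $O(T^{1-\varepsilon/4}\log^2T)$, which is at most $T$.

For the lower bound, run an EA of population size $N$ on $\mathcal I_0$ and $\mathcal I_1$ with the same random bits, keys, moves, and marks. In the run on $\mathcal I_0$, we *open* entries and *expose* marks by the following rule.

> A level-$0$ entry with a level-$1$ parent is opened at birth. When an entry of level $\ell-1<r$ is first opened, let $v$ be its parent. Expose, for $v$ and all its ancestors of level $\ell$, whether they are marked. If $v$ is marked, open the level-$\ell$ entry on its lineage.

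The value of an opened entry below level $r$ is a pointer determined by exposed marks, or zero because its parent is known to be unmarked, or the value of an opened entry one level higher. This has two consequences.

First, the record in $\mathcal I_0$ reveals nothing about unexposed marks. Each newly exposed vertex is therefore marked with conditional probability at most $1/d$. Second, the two runs have the same record and lock individuals until an entry of level $r$ is opened.

Let $Y_\ell$ count the entries of level $\ell$ opened in the first $t$ steps. We claim that

$$\mathbb E Y_\ell\le(N/d)\,\mathbb E Y_{\ell-1}. \tag{6}$$

Call a vertex of level $\ell$ *alive* in a step if it is the last level-$\ell$ vertex on the lineage of some member of the population at the start of that step. At most $N$ vertices of level $\ell$ are alive in any step. Thus at most $NY_{\ell-1}$ of them are alive when first exposed. Being alive is determined before the exposure, so the expected number of marked vertices among these is at most $(N/d)\mathbb E Y_{\ell-1}$.

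Now suppose that an entry of level $\ell$ is opened in step $t_1$ through the marked vertex $v$. Then $v$ is the last level-$\ell$ vertex on the lineage of the parent used in that step. It was first exposed in some step $t_0\le t_1$, after its birth. By (a), it was alive in step $t_0$. Distinct entries give distinct vertices $v$, which proves (6).

Since $Y_0\le t$, (5) and (6) yield

$$\mathbb P(\tau\le t)\le t\,2^{-L}+\mathbb E Y_r\le t\big(2^{-L}+T^{-\varepsilon r/2}\big).$$

Apply (b). □

*Proof of Theorem 3:* By Theorem 2,

$$\log\Phi(T,N)=O\big(\log^2T+\min\{T,\ T2^{-N}\log T\}\big),$$

which is the upper bound in (3). Proposition 2 gives the lower bound of order $\log^2T$. If $L\ge1$ in Proposition 1, that proposition gives the other term. Otherwise $2^N=\Omega(T)$, and the other term is $O(\log T)$. □

*Discussion:* Formula (3) separates three ranges of population size.

| Population size $N$ | Order of $\log\Phi(T,N)$ |
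|---|---|
| $1$ to $\log\log T$ | $T$ |
| $\log\log T$ to $\log T-\log\log T$ | $2^{-N}T\log T$ |
| $\log T-\log\log T$ to $T^{1-\varepsilon}$ | $\log^2T$ |

In the middle range the exponent falls in proportion to $2^{-N}$. In the last range, enlarging the population from logarithmic to almost linear size changes the exponent by at most a constant factor.

*3) The Number of Types Cannot Be Ignored:* A last example shows that the time bound of Theorem 1 must depend on $m$.

*Proposition 3:* For all $N,g\ge1$, there is an instance with one mutation operator that some EA solves in mean time $O(Ng)$, while every EA with population size $N$ has $\mathbb E\tau\ge2^{g-2}$.

*Proof:* Use a lock with $L=1$ that enters the reader at level $N+1$. An entry of level $0$ displays its value. An entry of level $\ell\ge1$ with hidden value $s$ mutates to a *guard* holding $s$ and a fresh hidden password $q$, uniform in $\{0,1\}^g$. With equal probability, a guard either produces an entry of level $\ell-1$ with value $q$, or starts typing a word, one displayed uniform bit per mutation. A finished word of $g$ bits displays $s$ if it equals $q$. Finished words and level-$0$ entries are fixed by mutation, and all points display their kind and level.

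Keeping one guard per level and typing the passwords from level $1$ upward reads the key in $O(Ng)$ expected steps. The upper bound follows from (4).

For the lower bound, alter $\mathcal I_1$ so that a correct word is answered only if the password of its guard has already been disclosed from the level below. Undisclosed passwords and keys are then independent of the record. The alteration therefore affects the first $t$ steps with probability at most $t2^{-g}$.

In the altered process, disclosing a key requires guards of levels $N+1,\dots,1$ on one lineage, each answering a word after the birth of the last of them. By (a), the population just after that birth contains, for each of these guards, the guard itself or one of its unfinished words. These are $N+1$ distinct individuals, so no key is disclosed. Hence $\mathbb P(\tau\le t)\le2t2^{-g}$, and (b) applies. □

## IV. Conclusion

For EAs without recombination on problems with polynomially many types, a polynomial-time algorithm never needs more than logarithmically many individuals to avoid exponential time, provided that selection can be redesigned. For general mutation operators, both the logarithmic population and the quasi-polynomial loss are necessary. Theorem 3 gives the worst-case trade-off for all population sizes up to $T^{1-\varepsilon}$.

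These results count stored individuals. The simulating selection scheme keeps the fitness record, so it need not save memory measured in bits, and its overhead is too large for direct use. Recombination and diversity mechanisms that compare genotypes lie outside the model.

Two questions remain. The lower bounds use mutation operators built for the purpose, and we do not know whether bit-flip mutation permits polynomial overhead in Theorem 1. With recombination the pedigree is no longer a tree and Lemma 2 does not apply, so it is open whether logarithmic populations still suffice there on problems with few types.
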